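# NEIGHBOR AVERAGING AS NOISE RECTIFICATION: WHEN ADAPTIVE WEIGHTS OVERCOME DATA HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-aware methods for decentralized federated learning (DFL) weaken selected averaging steps to limit the damage from heterogeneous data. Weakening an edge never improves the spectral gap $\gamma$, so existing analyses cannot show a benefit. We show that attenuation can help by converting zero-mean noise into a directed flow between clients. Our rule, **ReNA** (*Rectified Neighbor Averaging*), reduces edge weights by at most a fraction $\psi$ and sends one extra scalar per neighbor. On strongly convex problems with sufficient noise, it removes the heterogeneity bias of constant-step decentralized SGD. The removal is exact on quadratics, where every client attains the asymptotic error of centralized averaged SGD. Conversely, we show that no attenuation rule succeeds with too little noise, even if it observes the entire network. The required variance is determined up to constants on every lazy bounded-degree network. For weak heterogeneity, ReNA attains the optimal threshold including its leading constant. For non-convex objectives, a variant with zero-mean probes improves the network factor from $1/\gamma$ to $1/(\psi\sqrt\gamma)$ on bounded-degree graphs. Its heterogeneity-induced disagreement is optimal among attenuation methods, and neither probes nor attenuation can achieve it alone.

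## 1 INTRODUCTION

In DFL, clients alternate between local gradient steps and neighbor averaging (Lian et al., 2017). Heterogeneous data pull their models apart. With a constant step size $\eta$, the result is a persistent bias, of order $\eta/\gamma$ in the worst case (Koloskova et al., 2020; Versini et al., 2026).

NoRA (Anonymous, 2027) responds by injecting zero-mean probes into local updates and attenuating the edges that it judges risky. Its mixing matrices stay symmetric and doubly stochastic. Its theorem preserves the usual leading rate, but counts both ingredients as costs: probes add variance, and attenuation slows mixing. Its ablation nevertheless suggests that they work best together. This raises a basic question: *can weakening edges at the right moments overcome heterogeneity, and what does it take?*

We answer it through a *rectification view of neighbor averaging*. Near the optimum, the network must carry each client's nonzero local gradient to clients with opposing gradients. With fixed weights, the mean flow on an edge is proportional to the mean disagreement across it, so bias is unavoidable. An adaptive edge can instead stay fully open when noise pushes in the useful direction and narrow when it pushes the other way. It then carries a mean flow without a mean disagreement.

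This view leads to three results.

- **Exact debiasing.** A local sign rule makes all clients' time-averaged models agree whenever a flow condition on the noise holds. On quadratics, they converge to the global optimum at a constant step size (Theorem 2 and Corollary 1).
- **Matching impossibility results.** Without noise, no attenuation rule reduces the first-order bias. We determine how much noise is needed, and obtain the exact threshold for weak heterogeneity (Theorems 1 and 3, Corollary 2).
- **Acceleration.** Probes and attenuation together give a non-convex rate with square-root dependence on the spectral gap. A matching lower bound holds for the disagreement (Theorem 4 and Proposition 2).

## 2 RELATED WORK

### 2.1 Heterogeneity in Decentralized Optimization

Koloskova et al. (2020) quantify the cost of heterogeneity for decentralized SGD. Takezawa et al. (2026) sharpen the noise term, but retain the dependence of the heterogeneity term on the spectral gap, which they regard as inherent to the method. Versini et al. (2026) compute the first-order bias and cancel it by extrapolating across step sizes.

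EXTRA and D² remove the bias by adding corrections to the models (Shi et al., 2015; Tang et al., 2018). Gradient tracking with accelerated multi-round gossip attains near-optimal complexity (Lu & De Sa, 2021). We do not improve on that unrestricted complexity. We study what convex averaging can achieve when local updates remain unbiased stochastic gradient steps.

### 2.2 Adaptive Weights and Feedback

Mixing weights have been chosen using validation losses (Li et al., 2022), data heterogeneity (Dandi et al., 2022; Le Bars et al., 2023), and one-step Lyapunov criteria (Du & Wai, 2026). Our algorithm class is taken from NoRA. To our knowledge, earlier work does not identify noise as the resource that lets such weights remove bias.

Several ingredients have precedents. Switching a passive coupling by the sign of a product comes from semi-active damping (Karnopp et al., 1974). Serving an accumulated imbalance recalls max-weight scheduling (Tassiulas & Ephremides, 1992). Extracting currents from fluctuations is the principle of Brownian ratchets (Reimann, 2002). Our accelerated variant realizes second-order diffusion (Muthukrishnan et al., 1998) in expectation. It uses pairwise-cancelling noise, as in private decentralized learning (Allouah et al., 2024).

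## 3 ReNA: RECTIFIED NEIGHBOR AVERAGING

### 3.1 Problem Formulation and Attenuation Rules

There are $m\ge2$ clients minimizing $f=m^{-1}\sum_i f_i$ over $\mathbb R^d$ on a fixed connected graph. The base matrix $W$ is nonnegative, symmetric, doubly stochastic and positive semidefinite. Its off-diagonal entries $w_e$ are positive exactly on the edges. Semidefiniteness can always be arranged by using $(I+W)/2$. Put

$$P=\mathbf 1\mathbf 1^\top/m,\qquad \Pi=I-P,\qquad Q=I-W,\qquad \omega=\min_e w_e .$$

The eigenvalues of $Q$ are $0=\lambda_1<\gamma=\lambda_2\le\dots\le\lambda_m\le1$. Statements about bounded-degree networks refer to $\omega=\Omega(1)$, as for lazy Metropolis weights.

Client vectors are stacked as rows, with the Frobenius norm and inner product. A matrix $S$ is *centered* if $PS=0$. Orient each edge $e=(i,j)$ once and write $S_e=s_j-s_i$. Then $\langle S,QU\rangle=\sum_e w_e\langle S_e,U_e\rangle$.

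From a common deterministic initial model $x^0$, the clients run

$$Y^t=X^t-\eta\big(\nabla F(X^t)+\Xi^t\big),\qquad X^{t+1}=A^tY^t. \tag{1}$$

Here $\nabla F(X)$ has rows $\nabla f_i(x_i)$. The noise $\Xi^t$, with rows $\xi_i^t$, includes sampling error and any injected probes. Let $\mathcal F_t$ be the history before round $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We always require $\mathbb E_t\Xi^t=0$. Time averages are denoted by $\widehat X^T=T^{-1}\sum_{t<T}X^t$.

**Definition 1 (Attenuation rule).** Fix $\psi\in(0,1)$. An attenuation rule chooses symmetric, $\mathcal F_{t+1}$-measurable edge weights

$$(1-\psi)w_e\le a_e^t\le w_e$$

and sets the diagonal of $A^t$ so that each row sums to one. It is *oblivious* if the entire sequence $(A^t)$ is $\mathcal F_0$-measurable.

A rule may therefore use the objectives, the full history and every current message. NoRA with one local step on a fixed graph is an example. With $Q^t=I-A^t$, every rule satisfies

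$$(1-\psi)Q\preceq Q^t\preceq Q,\qquad 0\preceq W\preceq A^t\preceq I. \tag{2}$$

### 3.2 Rectification by a Signed Risk Score

Let $\alpha=1-\psi/2$.

**Proposition 1 (Rectification).** *For every rule and every $S$,*

$$\langle S,Q^tY^t\rangle\le\alpha\langle S,QY^t\rangle+\frac\psi2\sum_e w_e\,|\langle S_e,Y_e^t\rangle|. \tag{3}$$

*Equality holds if $a_e^t=(1-\psi)w_e$ when $\langle S_e,Y_e^t\rangle<0$, and $a_e^t=w_e$ otherwise.*

The proof is in Appendix A.1. Because of the absolute value, the last term has positive mean even when the displacements have mean zero. ReNA attains equality in the direction of the accumulated models $s_i^t=\sum_{r\le t}x_i^r$. Its risk score is

$$R_{ij}^t=-\langle s_j^t-s_i^t,\;y_j^t-y_i^t\rangle .$$

An average is thus risky when it would reinforce the pair's accumulated disagreement.

> **Algorithm 1: ReNA** (round $t$, client $i$, with $s_i^{-1}=0$)
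>
> 1. Set $s_i^t=s_i^{t-1}+x_i^t$.
> 2. Take a stochastic gradient step and exchange $y_i^t$ with neighbors.
> 3. Send neighbor $j$ the scalar $\langle s_i^t,y_j^t-y_i^t\rangle$. The two scalars on an edge sum to $R_{ij}^t$.
> 4. Use $a_{ij}^t=(1-\psi)w_{ij}$ if $R_{ij}^t>0$, and $a_{ij}^t=w_{ij}$ otherwise.
> 5. Set $x_i^{t+1}=y_i^t+\sum_{j\ne i}a_{ij}^t(y_j^t-y_i^t)$.
>
> **Output:** $\widehat x_i^T=s_i^{T-1}/T$.

ReNA needs no knowledge of the noise, the heterogeneity or the spectrum.

### 3.3 Rectification with Probes

The variant **ReNA-P** supplies its own noise. Set

$$\tau=\psi/20,\qquad \kappa=(\tau\omega/20)^2,\qquad \theta=\sqrt{\kappa\gamma}=\psi\omega\sqrt\gamma/400. \tag{4}$$

Both endpoints of $e=(i,j)$ store a vector $u_e^t$, initially zero. In each round, they share a fair sign $\varepsilon_e^t$, independent of the history, the current mini-batches and the other signs. After the gradient step, client $j$ adds $\varepsilon_e^tu_e^t/(2\tau)$ to its model and client $i$ subtracts the same vector. The resulting models $Y^t$ are exchanged, and

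$$a_e^t=w_e(1-\tau+\tau\varepsilon_e^t),\qquad u_e^{t+1}=(1-\theta)u_e^t+\kappa Y_e^t. \tag{5}$$

An edge is attenuated when its own probe pushes the displacement against its memory. This is an instance of (1) and Definition 1. It costs one extra bit per edge, and the probes cancel in the network average.

## 4 CONVERGENCE ANALYSIS

**Assumption 1 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2 (Strong convexity).** Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3 (Noise moments).** $\mathbb E_t\|\Xi^t\|^2\le m\sigma^2$ and $\sup_t\mathbb E\|\Xi^t\|^6<\infty$.

Under Assumption 2, let $x^\star$ minimize $f$ and let $X^\star=\mathbf 1x^{\star\top}$. Define

$$G=\nabla F(X^\star),\qquad \mathcal H=\langle G,Q^\dagger G\rangle .$$

The matrix $G$ is centered. The quantity $\mathcal H$ is the energy of the electrical flow that balances the local gradients.

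### 4.1 Attenuation Needs Noise

We measure bias by $\mathcal B_T=-\langle G,\mathbb E\widehat X^T-X^\star\rangle$, the displacement of the clients along their own descent directions. Note that $\mathcal B_T\le\|G\|\,\|\mathbb E\,\Pi\widehat X^T\|$.

**Theorem 1 (Lower bound for every rule).** *Suppose Assumptions 1–3 hold and $G\neq0$. If $\psi^2m\sigma^2<\mathcal H$, then, uniformly over attenuation rules as $\eta\to0$,*

$$\liminf_{T\to\infty}\mathcal B_T\ \ge\ \eta\Big(\mathcal H-\|G\|^2-\psi\sigma\sqrt{m\mathcal H}\Big)-O(\eta^{5/4}). \tag{6}$$

*For oblivious rules, (6) holds at every noise level with the term $\psi\sigma\sqrt{m\mathcal H}$ deleted. For $A^t=W$, every limit point of $\mathcal B_T$ equals $\eta(\mathcal H-\|G\|^2)+O(\eta^{3/2})$.*

The proof is in Appendix B.2. To first order, fixed weights are optimal unless noise is present and the rule reacts to it.

### 4.2 Exact Removal of the Heterogeneity Bias

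Say that the noise has *spread* $(n_e)$ if each $n_e$ is a deterministic seminorm on $\mathbb R^d$ and

$$\mathbb E_t\,|c+\langle v,\Xi_e^t\rangle|\ge n_e(v)$$

for all $t$ and all $\mathcal F_t$-measurable $c$ and $v$. Put $G_\psi=(I-\alpha Q)G$.

**Theorem 2 (Exact agreement under ReNA).** *Suppose Assumptions 1–3 hold, the noise has spread $(n_e)$, and*

$$\frac\psi2\sum_e w_e\,n_e(S_e)>\langle S,G_\psi\rangle\qquad\text{for all centered }S\ne0. \tag{7}$$

*Then, for every sufficiently small constant step size, ReNA satisfies*

$$\mathbb E\|\Pi\widehat X^T\|^2=O(T^{-3/2}\log^3T). \tag{8}$$

The proof is in Appendix B.4. The constant in (8) depends on the instance and on $\eta$.

Condition (7) is a routing condition. Independent Gaussian noises with covariances at least $s^2I$ have spread $n_e(v)=2s\|v\|/\sqrt\pi$. In that case (7) holds whenever $G_\psi$ can be balanced by a flow whose norm on each edge is below $\psi s w_e/\sqrt\pi$.

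Gaussianity is not needed. Suppose $z=\langle v,\Xi_e^t\rangle$ has conditional variance at least $s^2\|v\|^2$ and kurtosis at most $k$. Since $\mathbb E_t|z|\le2\mathbb E_t|c+z|$, Hölder's inequality gives spread $s\|v\|/(2\sqrt k)$.

**Corollary 1 (Centralized behavior at every client).** *In the setting of Theorem 2:*

*(a) If the $f_i$ are quadratic, with possibly different Hessians, then every client satisfies*

$$\widehat x_i^T-x^\star=-(\nabla^2f)^{-1}\frac1{mT}\sum_{t<T}\sum_j\xi_j^t+r_i^T,\qquad \mathbb E\|r_i^T\|^2=O(T^{-3/2}\log^3T).$$

*(b) If the Hessians are $L_2$-Lipschitz and the noises are conditionally uncorrelated across clients, then*

$$\limsup_{T\to\infty}\|\mathbb E\widehat x_i^T-x^\star\|\le\frac{L_2\sigma^2}{2\mu^2m}\,\eta+O(\eta^2).$$

The leading term in (a) is that of centralized averaged SGD with the same noise (Polyak & Juditsky, 1992). The leading term in (b) involves neither the graph nor the heterogeneity.

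Call a total variance $m\sigma^2$ *sufficient* if, for all small $\eta$, some noise satisfying Assumption 3 and some rule give $\mathbb E\,\Pi\widehat X^T\to0$.

**Corollary 2 (The noise required).** *Under Assumptions 1–2, if $W\succeq I/2$ and $G\ne0$, the infimum $v^\star$ of sufficient variances satisfies*

$$\frac{\mathcal H}{4\psi^2}\le v^\star\le\frac{2\pi\mathcal H}{\omega\psi^2}.$$

*The upper bound is obtained by ReNA with independent Gaussian noises whose covariances depend on the instance.*

Both corollaries are proved in Appendix B.4.

### 4.3 The Sharp Threshold

Now let $\Xi^t$ have a fixed law, be independent of $\mathcal F_t$, and have a nonsingular covariance for every edge difference $\Xi_e^t$. Define

$$\Omega=\sum_{k\ge0}W^k\Pi\,\Xi^k,\qquad \mathcal N(S)=\sum_e w_e\,\mathbb E|\langle S_e,\Omega_e\rangle|,\qquad \psi^\star=2\max_{S\ne0\text{ centered}}\frac{\langle S,WG\rangle}{\mathcal N(S)}.$$

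Each $\Omega_e$ has nonsingular covariance, so $\mathcal N$ is a norm on centered matrices.

**Theorem 3 (ReNA attains the optimal threshold).** *Under Assumptions 1–3 and this noise model, there is a constant $C_0$, depending only on $W$ and the noise law, such that the following hold for $\psi\le1/2$.*

*(a) If $\psi\,[1-C_0(\psi+\|G\|)]>\psi^\star$, then ReNA satisfies (8) for all sufficiently small $\eta$.*

*(b) If $\psi\,[1+C_0(\psi+\|G\|)]<\psi^\star$, there is $c>0$ such that every rule satisfies $\liminf_T\|\mathbb E\,\Pi\widehat X^T\|\ge c\eta$ for all sufficiently small $\eta$.*

The proof is in Appendix B.5. As $G\to0$ along a ray with $WG\ne0$, the transition occurs at $\psi=\psi^\star(1+O(\psi^\star))$. A local rule therefore matches rules with complete information.

For $d=1$ and independent $N(0,\sigma^2)$ noises, decomposing $S$ into its level sets gives a cut formula:

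$$\psi^\star=\frac{\sqrt{2\pi}}{\sigma}\max_{\emptyset\ne \mathcal I\subsetneq[m]}\frac{\big|\sum_{i\in \mathcal I}(WG)_i\big|}{\sum_{e\in\partial \mathcal I}w_e\sqrt{r_e}}.$$

Here $r_e=\operatorname{Var}(\Omega_e)/\sigma^2$ is the effective resistance between the endpoints of $e$ for the Laplacian $I-W^2$.

### 4.4 Non-convex Acceleration

**Assumption 4 (Non-convex setting).** The gap $\Delta=f(x^0)-\inf f$ is finite, and $m^{-1}\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. Given $\mathcal F_t$, the clients' mini-batch errors are independent and have mean zero and variance at most $\sigma^2$.

Here $\sigma$ excludes the probes and may be zero. Put $\Lambda=m^{-1}\sum_{k\ge2}(\lambda_k+\theta)^{-1}$.

**Theorem 4 (Convergence of ReNA-P).** *Under Assumptions 1 and 4, if $\eta L\le\theta/70$, then for every $T\ge1$,*

$$\frac1{mT}\sum_{t<T}\mathbb E\|\Pi Y^t\|^2\le 2304\,\frac{\eta^2\zeta^2}{\theta^2}+192\,\eta^2\sigma^2\Lambda. \tag{9}$$

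*With a suitable such $\eta$, the network average $\bar x^t$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2=O\left(\sqrt{\frac{L\Delta\sigma^2}{mT}}+\Big(\frac{L\Delta}{T}\Big)^{2/3}\Big(\frac{\zeta^2}{\theta^2}+\sigma^2\Lambda\Big)^{1/3}+\frac{L\Delta}{\theta T}\right), \tag{10}$$

*with an absolute implied constant.*

The proof is in Appendix C.

## 5 COMPARISON AND ABLATION

### 5.1 Comparison with Fixed Mixing

For small $\gamma$, the non-convex bound of Takezawa et al. (2026, Theorem 1) has heterogeneity coefficient $\zeta^2/\gamma^2$ and last term $L\Delta/(\gamma T)$. Equation (10) replaces $\gamma$ by $\theta=\Theta(\psi\omega\sqrt\gamma)$ in both places. It keeps the same leading term and one model exchange per step.

On a ring with $\psi$ and the problem parameters fixed, the network factor falls from $m^2$ to $m$. The bound on the number of rounds before the leading term dominates falls from $O(m^{11})$ to $O(m^7)$. Numerical constants have not been optimized.

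### 5.2 Both Components Are Necessary

Let $\varphi$ be a unit vector with $Q\varphi=\gamma\varphi$. Consider $d=1$ and

$$f_i(x)=Lx^2/2+\sqrt m\,\zeta\varphi_i\,x .$$

Gradients are exact, and $\Xi^t$ consists of arbitrary square-integrable probes with $\mathbb E_t\Xi^t=0$. Define $\mathcal Y^2=\limsup_T(mT)^{-1}\sum_{t<T}\mathbb E\|\Pi Y^t\|^2$.

**Proposition 2 (Disagreement lower bounds).** *For $\eta L\le1$, every rule has $\mathcal Y\ge\eta\zeta/(\eta L+\gamma+\psi\sqrt\gamma)$. If there are no probes, or if the rule is oblivious, then $\mathcal Y\ge\eta\zeta/(2\eta L+2\gamma)$.*

The proof is in Appendix A.2. Table 1 combines this with (9).

**Table 1:** Disagreement when $\gamma\le\psi^2$ and $\eta L\le\min\{\gamma,\theta/70\}$.

| Method | Probes | Weights | $\mathcal Y/(\eta\zeta)$ |
|---|---|---|---|
| Noise only, or random mask | any | oblivious | $\ge1/(4\gamma)$ |
| Attenuation only | none | any rule | $\ge1/(4\gamma)$ |
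| Any combination | any | any rule | $\ge1/(3\psi\sqrt\gamma)$ |
| **ReNA-P** | Section 3.3 | Eq. (5) | $O(1/(\omega\psi\sqrt\gamma))$ |

## 6 CONCLUSION

State-dependent attenuation can remove heterogeneity bias and accelerate neighbor averaging, and it needs noise to do either. We determined how much noise is required and gave local rules that meet the resulting limits.

The results assume a fixed graph and one local step per round. Theorems 1–3 require strong convexity and an instance-dependent bound on the step size. The required noise can be large on poorly connected graphs. We report no experiments and do not claim that NoRA's own score attains these limits. The exact threshold at large $\psi$ remains open.

## A PROOFS OF PROPOSITIONS

### A.1 Proof of Proposition 1

We have

$$\langle S,(Q^t-\alpha Q)Y^t\rangle=\sum_e(a_e^t-\alpha w_e)\langle S_e,Y_e^t\rangle .$$

Each coefficient ranges over $[-\psi w_e/2,\psi w_e/2]$, and the stated choice maximizes every summand. ∎

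### A.2 Proof of Proposition 2

Assume $\mathcal Y<\infty$. Here $G=\sqrt m\zeta\varphi$ and

$$\Pi Y^{t+1}=(1-\eta L)A^t\Pi Y^t-\eta G-\eta\Pi\Xi^{t+1}. \tag{11}$$

With $y_t=\mathbb E\langle\varphi,Y^t\rangle$, this gives

$$\eta\sqrt m\zeta\le y_t-y_{t+1}+\eta L\,\mathbb E\|\Pi Y^t\|+\mathbb E|\langle\varphi,Q^tY^t\rangle|. \tag{12}$$

Since $y_T^2=O(T)$, the telescoping term vanishes on averaging. Since $0\preceq Q-Q^t\preceq\psi Q$, Cauchy–Schwarz gives

$$|\langle\varphi,Q^tY^t\rangle|\le(\gamma+\psi\sqrt\gamma)\|\Pi Y^t\|.$$

The first claim follows.

Without probes, (11) and $(A^t)^2\preceq A^t$ imply

$$\|\Pi Y^{t+1}\|^2+2\eta\langle G,\Pi Y^{t+1}\rangle\le\|\Pi Y^t\|^2-\langle Y^t,Q^tY^t\rangle .$$

The long-run average of $\mathbb E\langle Y^t,Q^tY^t\rangle$ is therefore at most $2m\eta\zeta\mathcal Y$. Also $|\langle\varphi,Q^tY^t\rangle|^2\le\gamma\langle Y^t,Q^tY^t\rangle$. Hence (12) yields

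$$\eta\zeta\le\eta L\mathcal Y+\sqrt{2\gamma\eta\zeta\mathcal Y}\le(\eta L+\gamma)\mathcal Y+\eta\zeta/2 .$$

For an oblivious rule, $\mathbb E_0\Pi Y^t$ obeys (11) without probes. Apply the same argument to it and use Jensen's inequality. ∎

## B PROOFS FOR STRONGLY CONVEX OBJECTIVES

Unless stated otherwise, $C$ may depend on the instance, $\psi$ and $\sigma$, but not on $\eta$, time or the rule. Define

$$D^t=X^t-X^\star,\quad Z^t=\Pi X^t/\eta,\quad U^t=\Pi Y^t/\eta,\quad \rho^t=\Pi\nabla F(X^t)-G,\quad \Gamma^t=G+\rho^t+\Pi\Xi^t .$$

Then $\|\rho^t\|\le L\|D^t\|$ and

$$U^t=Z^t-\Gamma^t,\qquad Z^{t+1}=U^t-Q^tU^t. \tag{13}$$

### B.1 Moment Bounds

**Lemma 1.** *For sufficiently small $\eta$, every rule satisfies*

$$\mathbb E_t\|D^{t+k}\|^2\le(1-\eta\mu/2)^k\|D^t\|^2+C\eta, \tag{14}$$

*as well as $\limsup_t\mathbb E\|Z^t\|^2\le C$ and $\sup_t\mathbb E\|D^t\|^6<\infty$. If the noises are conditionally uncorrelated across clients, then $\limsup_t\mathbb E\|D^t\|^2\le\eta\sigma^2/\mu+C\eta^2$.*

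*Proof.* Put $p_t=\|PD^t\|^2$, $z_t=\|\Pi D^t\|^2$ and $g=(1-\psi)\gamma$. By (2), $\|A^t\Pi\|_2\le1-g$. For $\eta L\le1$, a gradient step on $f$ or on any $f_i$ contracts distances by $1-\eta\mu$. Young's inequality gives

$$\mathbb E_tz_{t+1}\le(1-g)z_t+\frac{\eta^2}g\,\mathbb E_t\|\Gamma^t\|^2\le(1-g)z_t+C\eta^2(1+p_t+z_t),$$

$$\begin{aligned}\mathbb E_tp_{t+1}&\le\big((1-\eta\mu)\sqrt{p_t}+\eta L\sqrt{z_t}\big)^2+\eta^2\mathbb E_t\|P\Xi^t\|^2\\&\le(1-\eta\mu)p_t+\frac{\eta L^2}\mu z_t+\eta^2\mathbb E_t\|P\Xi^t\|^2 .\end{aligned}$$

For small $\eta$, the sum is at most $(1-\eta\mu/2)(p_t+z_t)+C\eta^2$, which proves (14). The first recursion then gives $\limsup\mathbb Ez_t\le C\eta^2$. For uncorrelated noises, $\mathbb E_t\|P\Xi^t\|^2\le\sigma^2$, so the second gives the last claim.

Finally,

$$\|D^{t+1}\|\le(1-\eta\mu)\|D^t\|+\eta\|G\|+\eta\|\Xi^t\|,$$

and Minkowski's inequality bounds the sixth moments. ∎

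### B.2 Proof of Theorem 1

Take a sequence of horizons along which $\mathcal B_T$ converges. Pass to a subsequence on which the time averages of all expectations below converge, and denote their limits by $\operatorname{av}[\cdot]$. Lemma 1 justifies this and shows that telescoping terms vanish. It also gives $\operatorname{av}[\|\rho\|^2]=O(\eta)$ and $\operatorname{av}[\|Z\|^2]=O(1)$.

Write $\epsilon$ for any $O(\sqrt\eta)$ term, and put

$$\Phi^t=Q^tU^t,\qquad \mathcal E=\operatorname{av}[\langle U,\Phi\rangle],\qquad K=-\operatorname{av}[\langle G,U\rangle].$$

*Flow balance.* Averaging (13) gives

$$\operatorname{av}[\Phi]=-G+\epsilon,\qquad \lim\mathcal B_T/\eta=-\operatorname{av}[\langle G,Z\rangle]=K-\|G\|^2+\epsilon. \tag{15}$$

If $A^t=W$, then $Q\operatorname{av}[U]=-G+\epsilon$, so $K=\mathcal H+\epsilon$. This proves the fixed-weight claim.

*Energy balance.* Squaring the two identities in (13) gives

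$$\operatorname{av}[\|U\|^2]\le\operatorname{av}[\|Z\|^2]+2K-\|G\|^2+m\sigma^2+\epsilon,$$

$$\operatorname{av}[\|Z\|^2]=\operatorname{av}[\|U\|^2]-2\mathcal E+\operatorname{av}[\|\Phi\|^2].$$

Therefore

$$2\mathcal E-\operatorname{av}[\|\Phi\|^2]\le m\sigma^2+2K-\|G\|^2+\epsilon. \tag{16}$$

On centered matrices, $I\preceq Q^\dagger\preceq(Q^t)^\dagger$. Jensen's inequality and (15) thus give

$$\mathcal E-\operatorname{av}[\|\Phi\|^2]\ge\operatorname{av}[\langle\Phi,(Q^\dagger-I)\Phi\rangle]\ge\mathcal H-\|G\|^2+\epsilon .$$

Subtracting this from (16) yields $\mathcal E\le m\sigma^2+2K-\mathcal H+\epsilon$. With $K_+=\max\{K,0\}$, we have $2K\mathcal H-\mathcal H^2\le K_+^2$. Hence

$$\mathcal H\mathcal E\le m\sigma^2\mathcal H+K_+^2+\epsilon. \tag{17}$$

*Limited attenuation.* Let $c=\sqrt{1-\psi}$. The function $u-c/u$ increases from $c-1$ to $1-c$ on $[c,1]$. Taking $u=\sqrt{a_e^t/w_e}$ shows that

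$$|a_e^t-cw_e|\le(1-c)\sqrt{a_e^tw_e}.$$

Pair the first identity in (15) with $V=Q^\dagger G$, and apply Cauchy–Schwarz:

$$\mathcal H=cK-\operatorname{av}\Big[\sum_e(a_e-cw_e)\langle V_e,U_e\rangle\Big]+\epsilon\le cK+(1-c)\sqrt{\mathcal H\mathcal E}+\epsilon .$$

By (17) and $1-c\le\psi$,

$$\mathcal H\le K_++\psi\sigma\sqrt{m\mathcal H}+O(\eta^{1/4}).$$

Since $\psi^2m\sigma^2<\mathcal H$, this forces $K>0$ for small $\eta$. Equation (15) now proves (6).

For an oblivious rule, replace $Z^t,U^t,\rho^t$ by their conditional expectations given $\mathcal F_0$. These satisfy (13) with $\Xi^t=0$, obey the same moment bounds, and give the same $\mathcal B_T$. The argument then applies without the term $m\sigma^2$. ∎

### B.3 Stability of the Accumulated Disagreement

For centered $S$, define

$$h_t(S)=\frac\psi2\sum_ew_e|\langle S_e,U_e^t\rangle|+\langle S,(I-\alpha Q)\Gamma^t\rangle .$$

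By (3) and (13), every rule satisfies

$$\langle S,Z^{t+1}-Z^t\rangle\ge-\alpha\langle S,QZ^t\rangle-h_t(S). \tag{18}$$

ReNA attains equality at $S=S^t:=\sum_{l\le t}Z^l$.

**Lemma 2 (Stability).** *Fix $\eta$ as in Lemma 1 and run ReNA. Suppose there are $\delta>0$, $r\in(0,1)$ and $C'$ such that*

$$\mathbb E_{t-k}h_t(S)\ge\big[\delta-C'r^k(1+\|D^{t-k}\|)\big]\|S\| \tag{19}$$

*for all $t\ge k\ge1$ and all centered $\mathcal F_{t-k}$-measurable $S$. Then (8) holds.*

*Proof.* Constants in this proof may depend on $\eta$ and the sixth-moment bound. Let

$$q(S)=\frac\alpha2\langle S,QS\rangle,\qquad \mathcal L_t=q(S^{t-1})+\langle S^{t-1},Z^t\rangle,\qquad S^{-1}=0 .$$

Equality in (18) gives

$$\mathcal L_{t+1}-\mathcal L_t=-h_t(S^t)+\|Z^t\|^2-q(Z^t).$$

Fix a large $T$ and take $k=\lceil3\log T/\log(1/r)\rceil$. For $k\le t<T$, put

$$S=S^{t-k},\qquad J=1+\|\Gamma^t\|+\sum_{l=t-k}^t\|Z^l\| .$$

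Lemma 1 gives $\mathbb EJ^6\le Ck^6$ and $\mathbb E\|S\|^6\le CT^6$.

Both $S^t$ and $S^{t-1}$ lie within distance $J$ of $S$. The function $h_t$ is $2J$-Lipschitz and vanishes at zero. Therefore

$$\mathcal L_t=q(S)+O(\|S\|J+J^2),\qquad \mathcal L_{t+1}-\mathcal L_t=-h_t(S)+O(J^2).$$

Expanding the square gives

$$\mathcal L_{t+1}^2-\mathcal L_t^2\le-2q(S)h_t(S)+C(\|S\|^2J^2+J^4).$$

Use (19), the bounds $\frac{\alpha\gamma}2\|S\|^2\le q(S)\le\frac12\|S\|^2$, and Cauchy–Schwarz to obtain

$$2\,\mathbb E[q(S)h_t(S)]\ge\alpha\gamma\delta\,\mathbb E\|S\|^3-Cr^kT^3 .$$

Here $r^kT^3\le1$. Young's inequality also gives $C\|S\|^2J^2\le\alpha\gamma\delta\|S\|^3+C''J^6$. It follows that $\mathbb E[\mathcal L_{t+1}^2-\mathcal L_t^2]\le Ck^6$. Since $\mathbb E\mathcal L_k^2\le Ck^4$, summation yields

$$\mathbb E\mathcal L_T^2\le CT\log^6T .$$

The definition of $\mathcal L_T$ implies $\|S^{T-1}\|^2\le C(|\mathcal L_T|+\|Z^T\|^2)$. Thus $\mathbb E\|S^{T-1}\|^2\le C\sqrt T\log^3T$. Since $\Pi\widehat X^T=\eta S^{T-1}/T$, (8) follows. ∎

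### B.4 Proofs of Theorem 2 and Its Corollaries

*Theorem 2.* Apply (7) to $-S$. By compactness, there is $\delta>0$, independent of $\eta$, such that every centered $S$ satisfies

$$\frac\psi2\sum_ew_en_e(S_e)+\langle S,G_\psi\rangle\ge2\delta\|S\| .$$

The vector $U_e^t+\Xi_e^t$ is $\mathcal F_t$-measurable. The definition of spread therefore gives

$$\mathbb E_th_t(S)\ge(2\delta-L\|D^t\|)\|S\|$$

for $\mathcal F_t$-measurable centered $S$. By (14),

$$\mathbb E_{t-k}\|D^t\|\le(1-\eta\mu/2)^{k/2}\|D^{t-k}\|+C\sqrt\eta .$$

Thus (19) holds once $LC\sqrt\eta\le\delta$, and Lemma 2 applies. ∎

*Corollary 1.* Let $H_j=\nabla^2f_j(x^\star)$, and write

$$\nabla f_j(x_j^t)=\nabla f_j(x^\star)+H_j(x_j^t-x^\star)+b_j^t,\qquad \|b_j^t\|\le\tfrac{L_2}2\|x_j^t-x^\star\|^2 .$$

Mixing preserves the network average. Summing (1) over clients and rounds gives

$$\frac1m\sum_jH_j(\widehat x_j^T-x^\star)=-\frac1{mT}\sum_{t<T}\sum_j(\xi_j^t+b_j^t)+\frac{\bar x^0-\bar x^T}{\eta T}.$$

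Replacing every $\widehat x_j^T$ by $\widehat x_i^T$ introduces an error controlled by (8). The last term has second moment $O(T^{-2})$.

For quadratics, $b_j^t=0$, which proves (a). For (b), take expectations and use $\|\nabla^2f(x^\star)^{-1}\|_2\le1/\mu$ with the last claim of Lemma 1. ∎

*Corollary 2.* Since $Q\preceq I/2$, we have $\mathcal H-\|G\|^2\ge\mathcal H/2$. If $\psi^2m\sigma^2<\mathcal H/4$, the right side of (6) is positive for small $\eta$. This proves the lower bound.

For the upper bound, put $V=Q^\dagger G_\psi$. Give client $i$ fresh independent Gaussian noise with covariance

$$\Sigma_i=\frac\pi{\psi^2}\sum_{e\ni i}V_eV_e^\top+\beta I,\qquad\beta>0 .$$

A shift cannot reduce the mean absolute value of a centered Gaussian. The noise therefore has spread

$$n_e(v)=\sqrt{\tfrac2\pi\,v^\top(\Sigma_i+\Sigma_j)v}\;>\;\tfrac2\psi|\langle v,V_e\rangle|\qquad(v\ne0).$$

Since $\langle S,G_\psi\rangle=\sum_ew_e\langle S_e,V_e\rangle$, condition (7) holds. Moreover, $\sum_ew_e\|V_e\|^2=\langle G_\psi,Q^\dagger G_\psi\rangle\le\mathcal H$. The total variance is thus at most $2\pi\mathcal H/(\omega\psi^2)+md\beta$. Let $\beta\to0$. ∎

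### B.5 Proof of Theorem 3

Take $m\sigma^2=\mathbb E\|\Xi^0\|^2$. Consider any rule, fix $s=t-k$, and let $\|\cdot\|_{s}$ denote the conditional $L^2$ norm given $\mathcal F_s$.

Write $\mathcal T_l$ for a nonnegative term bounded by $C_\eta r^l(1+\|D^s\|)$, where $C_\eta$ and $r<1$ may depend on $\eta$. Convolving such terms with a decaying geometric sequence preserves this form, after enlarging $C_\eta$ and $r$.

By (14), $\|\rho^{s+l}\|_s\le C\sqrt\eta+\mathcal T_l$. Since $\|A^t\Pi\|_2\le1-\gamma/2$ and $\|Z^s\|\le\|D^s\|/\eta$, equation (13) gives

$$\|U^{s+l}\|_s\le\frac2\gamma\big(\|G\|+\sqrt m\sigma\big)+C\sqrt\eta+\mathcal T_l .$$

Unrolling (13) around $W$ yields

$$U^t+\sum_{l=0}^kW^l\Pi\Xi^{t-l}=W^kZ^s+\sum_{l=0}^{k-1}W^l(A^{t-l-1}-W)U^{t-l-1}-\sum_{l=0}^kW^l(G+\rho^{t-l}).$$

All terms are centered, $\|W^l\Pi\|_2\le(1-\gamma)^l$, and $\|A^t-W\|_2\le\psi$. The right side therefore has conditional $L^2$ norm at most

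$$C_1(\psi+\|G\|)+C\sqrt\eta+\mathcal T_k,$$

where $C_1$ depends only on $W$ and the noise law.

The noise sum on the left is independent of $\mathcal F_s$. It has the law of a partial sum of $\Omega$, whose tail decays geometrically in $L^2$. Also, $\sum_ew_e|\langle S_e,E_e\rangle|\le\|S\|\|E\|$ for every matrix $E$.

Use $I-\alpha Q=W+\frac\psi2Q$, and choose $C_0$ so that $(C_1+1)\|S\|\le C_0\mathcal N(S)$ for centered $S$. For all centered $\mathcal F_s$-measurable $S$, we obtain

$$\Big|\mathbb E_sh_t(S)-\frac\psi2\mathcal N(S)-\langle S,WG\rangle\Big|\le\frac\psi2C_0(\psi+\|G\|)\,\mathcal N(S)+(C\sqrt\eta+\mathcal T_k)\|S\|. \tag{20}$$

*(a)* By definition, $\langle S,WG\rangle\ge-\psi^\star\mathcal N(S)/2$. The strict hypothesis and (20) imply (19) for small $\eta$. Lemma 2 gives (8).

*(b)* Choose a deterministic centered $S\ne0$ with $\langle S,WG\rangle=-\psi^\star\mathcal N(S)/2$. Apply (20) with $s=0$. For small $\eta$, it gives $\limsup_t\mathbb Eh_t(S)\le-c'$, where $c'>0$ is independent of $\eta$ and the rule. Averaging (18) then gives

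$$\liminf_T\ \alpha\langle QS,\mathbb E\,\Pi\widehat X^T\rangle\ge c'\eta .$$

Cauchy–Schwarz completes the proof. ∎

## C PROOF OF THEOREM 4

### C.1 Response of One Eigenmode

**Lemma 3.** *Let $\lambda\in[\gamma,1]$ and $a=(1-\tau)\lambda+\theta$. Consider the vector recursion*

$$y^{t+1}=\big(1-(1-\tau)\lambda\big)y^t-\sqrt\lambda\,v^t+b^{t+1},\qquad v^{t+1}=(1-\theta)v^t+\kappa\sqrt\lambda\,y^t,$$

*with $y^{-1}=v^{-1}=0$ and square-integrable input $(b^t)$. Then*

$$\sum_{t<T}\mathbb E\big(\|y^t\|^2+\|v^t\|^2/\kappa\big)\le\frac{144}{\theta^2}\sum_{t<T}\mathbb E\|b^t\|^2 .$$

*If the inputs are martingale differences, $144/\theta^2$ can be replaced by $12/a$.*

*Proof.* Put $c=((1-\tau)\theta+\kappa)\lambda$ and $a'=a-c$. By (4),

$$\theta\le a\le1,\qquad \theta^2\le\kappa\lambda\le c\le a/2 .$$

The characteristic polynomial is $\chi(z)=(z-1)^2+a(z-1)+c$. Its roots lie in the open unit disk because $\chi(1)>0$, $\chi(-1)>0$ and $|\chi(0)|<1$.

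The transfer function from $b$ to $(y,v/\sqrt\kappa)$ is

$$\mathcal K(z)=\frac{z\,\big(z-1+\theta,\ \sqrt{\kappa\lambda}\big)}{\chi(z)} .$$

On the unit circle, with $\nu=|z-1|$,

$$\|\mathcal K\|^2\le\frac{3(\nu^2+c)}{|\chi|^2},\qquad |\chi|^2=\big(c-(1-a'/2)\nu^2\big)^2+a'^2\nu^2(1-\nu^2/4).$$

We have $|\chi|\ge a\nu/4$. This follows from the second summand when $\nu^2\le2$ and from the first when $\nu^2>2$.

If $\nu^2\le c/2$, then $|\chi|\ge c/2$, so $c/|\chi|^2\le4/\theta^2$. Otherwise, $c/|\chi|^2\le2\nu^2/|\chi|^2\le32/a^2$. Thus $\|\mathcal K\|^2\le3(16+32)/\theta^2$. Parseval's identity and causality give the first claim.

For martingale differences, cross terms vanish. The multiplier is then at most the mean of $\|\mathcal K\|^2$ over the unit circle. The Yule–Walker equations for the second-order recursion with polynomial $\chi$ give

$$\operatorname{mean}\frac1{|\chi|^2}=\frac{2-a+c}{a'c\,(4-2a+c)}\le\frac1{a'c},\qquad \operatorname{mean}\frac{\nu^2}{|\chi|^2}=\frac2{a'(4-2a+c)}\le\frac1{a'} .$$

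The multiplier is therefore at most $6/a'\le12/a$. ∎

### C.2 Consensus Error

Define the incidence operator $B$ by letting row $e$ of $BS$ be $\sqrt{w_e}S_e$. Then $B^\top B=Q$ and $(BB^\top)_{ee}=2w_e$.

Let $\Theta^t=\operatorname{diag}(\varepsilon_e^t)$. Let $M^t$ have rows $\sqrt{w_e}u_e^t$, and let $N^t$ have rows $\varepsilon_e^tu_e^t/(2\tau\sqrt{w_e})$. Writing $\Xi_{\rm mb}^t$ for the mini-batch errors, ReNA-P reads

$$Y^t=X^t-\eta\big(\nabla F(X^t)+\Xi_{\rm mb}^t\big)+B^\top N^t,$$

$$Q^t=(1-\tau)Q+\tau B^\top\Theta^tB,\qquad M^{t+1}=(1-\theta)M^t+\kappa BY^t .$$

By independence of the signs, only the diagonal of $BB^\top$ contributes to $\mathbb E_t[\Theta^tBY^t]$. This gives the key identity

$$\mathbb E_t[\tau\Theta^tBY^t]=M^t .$$

Hence $\widetilde M^t=\tau\Theta^tBY^t-M^t$ is a martingale difference, as is $N^t$. By (4),

$$\mathbb E\|\widetilde M^t\|^2\le\tau^2\mathbb E\|BY^t\|^2\le\frac{\mathbb E\|\Pi Y^t\|^2}{400},\qquad \|N^t\|^2\le\frac{\|M^t\|^2}{1600\kappa}. \tag{21}$$

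Setting $\Pi Y^{-1}$, $M^{-1}$ and $\widetilde M^{-1}$ to zero, we obtain

$$\begin{aligned}\Pi Y^{t+1}={}&\big(I-(1-\tau)Q\big)\Pi Y^t-B^\top M^t\\&-\eta\Pi\nabla F(X^{t+1})-\eta\Pi\Xi_{\rm mb}^{t+1}+B^\top N^{t+1}-B^\top\widetilde M^t .\end{aligned}\tag{22}$$

Let $\varphi_k$, $k\ge2$, be orthonormal eigenvectors of $Q$. The vectors $B\varphi_k/\sqrt{\lambda_k}$ form an orthonormal basis of the range of $B$, which contains the columns of $M^t$. In these bases, each mode follows Lemma 3, with the four inputs in the second line of (22). Its parameter satisfies $a_k\ge(\lambda_k+\theta)/2$.

Put

$$\mathcal J=\sum_{t<T}\mathbb E\big(\|\Pi Y^t\|^2+\|M^t\|^2/\kappa\big),$$

which is finite by induction. We bound the squared response to each input separately.

1. We have $\|\Pi\nabla F(X^t)\|^2\le2m\zeta^2+2L^2\|\Pi Y^{t-1}\|^2$. The gradient input contributes at most $288\eta^2\theta^{-2}(mT\zeta^2+L^2\mathcal J)$.
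2. Independence across clients gives $\mathbb E\|\varphi_k^\top\Xi_{\rm mb}^t\|^2\le\sigma^2$. The mini-batch input contributes at most $24\eta^2\sigma^2mT\Lambda$.
3. For each of the last two inputs, $B^\top$ supplies a factor $\lambda_k$ in mode $k$, and $12\lambda_k/a_k\le24$. By Bessel's inequality and (21), their contributions sum to at most $24\mathcal J/400$.

The squared norm of a sum of four terms is at most four times the sum of their squared norms. Therefore

$$\mathcal J\le mT\Big(1152\frac{\eta^2\zeta^2}{\theta^2}+96\eta^2\sigma^2\Lambda\Big)+\Big(1152\frac{\eta^2L^2}{\theta^2}+\frac{96}{400}\Big)\mathcal J .$$

For $\eta L\le\theta/70$, the last coefficient is below $1/2$. This proves (9).

### C.3 Descent of the Network Average

The probes sum to zero and $A^t$ is doubly stochastic. Thus $\bar x^t$ moves by $-\eta$ times the average mini-batch gradient. Smoothness and $\eta L\le1$ give

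$$\mathbb E_tf(\bar x^{t+1})\le f(\bar x^t)-\frac\eta2\|\nabla f(\bar x^t)\|^2+\frac{\eta L^2}{2m}\|\Pi X^t\|^2+\frac{L\eta^2\sigma^2}{2m}.$$

Sum over $t$, and use $\|\Pi X^t\|\le\|\Pi Y^{t-1}\|$ and (9). With $\mathcal V=\zeta^2/\theta^2+\sigma^2\Lambda$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}m+2304L^2\eta^2\mathcal V .$$

Choose

$$\eta=\min\left\{\frac\theta{70L},\ \sqrt{\frac{m\Delta}{L\sigma^2T}},\ \Big(\frac\Delta{L^2\mathcal VT}\Big)^{1/3}\right\},$$

omitting any term whose denominator is zero. This proves (10). ∎
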